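\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dcl}{d_{\mathrm{cl}}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\rule{\textwidth}{0.4mm} \textsc{Confusable Systems Determine the Value of Hints in Adaptive Linear Quadratic Control, up to Logarithmic Terms}\\ \rule{\textwidth}{0.4mm}}
\author{Claude}
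\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
We study how many hints are needed to reach a prescribed regret in adaptive linear-quadratic control. The noise is Gaussian and the horizon $T$ is known. The system belongs to a known bounded set, all of whose members are stabilized at bounded cost by one known gain; the set is otherwise arbitrary. The answer is governed by the largest number $N$ of systems in the set that are pairwise confusable, a relation given by three explicit inequalities. Up to polylogarithmic factors in the regret, any causal hints must carry $\log_2N-1/2$ bits, even if the adviser knows the system and watches the trajectory. Two very restricted kinds of hint nearly attain this bound. The first consists of $\log_2N+o(\log T)$ truthful one-bit directional hints about the matrix $B$ alone. The second is a single hint of $\log_2N+\mathcal O(\log\log T)$ bits given before control starts. For every semialgebraic set satisfying our assumptions, polylogarithmic regret takes $\frac D2\log_2T\pm\mathcal O(\log\log T)$ bits, where $D$ is an integer determined by the tangent spaces of the set. The results concern information, and the algorithms need not be computationally efficient.
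\end{abstract}

\section{Introduction}
A linear-quadratic regulator (LQR) system has a state $x_t\in\real^n$ and an input $u_t\in\real^m$ related by
\[
x_{t+1}=Ax_t+Bu_t+w_t,
\]
where $\{w_t\}_{t\ge1}$ is Gaussian noise, and it incurs a quadratic cost at every step. If $A$ and $B$ are known, a Riccati equation gives the optimal feedback gain. If they are not, the controller has to learn while it acts. The extra cost that it pays over $T$ steps is its \emph{regret}.

Regret of order $\sqrt T$, up to logarithmic factors, is achievable~\cite{AS11,CKM19,MTR19}, and in general this order cannot be improved~\cite{SF20,ZS22}. The obstruction goes back to~\cite{Pol86}: some changes of $(A,B)$ alter the optimal gain but cannot be seen in the optimal closed loop. Prior knowledge can remove it. The regret is polylogarithmic if $B$ is known, or if $A$ is known and the optimal gain has full row rank~\cite{CCK20,JP22}, and also under more general identifiability conditions~\cite{FTM20,VZL26}. For affinely parameterized families, Liu recently determined the minimax rate, both locally~\cite{Liu26a} and on a fixed parameter ball~\cite{Liu26b}.

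Akbari, Gharesifard and Linder~\cite{AGL22}, motivated by hints in online optimization~\cite{DFHJ17}, showed that information supplied during operation can replace prior knowledge. Their controller periodically receives the matrix $\gamma_i(B-\widehat B)+E_i$, which points from its estimate $\widehat B$ toward the truth. If $1-\gamma_i$ and $E_i$ vanish at suitable geometric rates, the regret is $\mathcal O(\log^2T)$. They ask which other notions of hint give logarithmic regret. Behind this lies a broader question: given what the controller already knows, what must it be told, and when, in order to stay below a given regret?

Bits have been related to regret in other settings. Shufaro et al.~\cite{SMWM25} bound Bayesian bandit regret in terms of accumulated information. Han, Kostina and Hassibi~\cite{HKH26} study online LQR with a rate-limited link from the plant to the controller, and show that order $\log T$ bits are necessary and sufficient to retain $\widetilde{\mathcal O}(\sqrt T)$ regret. Their bits summarize observations. Hints come from an adviser who knows the system, and they can bring the regret below $\sqrt T$.

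\textbf{Contribution:}
We answer the question above, up to polylogarithmic factors in the regret and $o(\log T)$ additive terms in the number of bits. We assume a known horizon and a bounded model class with a known common stabilizing gain of bounded cost. No smoothness or convexity of the class is needed. To the class and a target regret curve we associate a graph of confusable systems. Let $N_t$ be its clique number at time $t$.
\begin{enumerate}
\item Hints of any kind that do not anticipate the noise must carry $\log_2N_t-1/2$ bits by time $t$.
\item This bound is nearly attained, simultaneously at all times $t\le T$, by hints that reveal only the sign of a linear functional of $B-\widehat B$ chosen by the controller. Thus a one-bit version of the directional hint of~\cite{AGL22} can replace any other notion of hint, within the losses just stated.
\item The bound at time $T$ is also nearly attained by one hint given at the start. An adviser who knows the system therefore gains little from watching the trajectory.
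\item For semialgebraic classes, polylogarithmic regret takes $\frac D2\log_2T\pm\mathcal O(\log\log T)$ bits, for an integer $D\in\{0,\dots,mn\}$ that we identify.
\end{enumerate}
We also determine, up to polylogarithmic factors, how much the adviser itself needs to know.

The three quantities that define our graph have counterparts in the hint-free analyses of~\cite{SF20} and especially~\cite{Liu26b}. Without hints, the latter is sharper than our result on its affine families, and it allows partial observations. Polynomial hint-free rates are decided by pairs of systems. With hints, one needs large sets of systems whose members become distinguishable at many different times. The use of a graph coloring as a message is due to Witsenhausen~\cite{Wit76}. In general the chromatic number of a graph can be far above its clique number; a main step here is to show that for LQR systems they nearly agree.

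\textbf{Mathematical Notation:}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. We set $\langle X,Y\rangle=\Tr(X^\top Y)$ and $y_+=\max\{y,0\}$. Floors of matrices are taken entrywise. The symbol $\log$ denotes the natural logarithm, $\KL$ the relative entropy, and $\mathbf 1\{\Ev\}$ the indicator of an event $\Ev$.

\section{Background and Problem Statement}
We first recall the case of known dynamics, and then define hints.

\subsection{Discrete-Time Linear Quadratic Regulator Control}
The system is
\begin{equation}\label{eq:sys}
x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_1=0,
\end{equation}
with $w_t\sim\mathcal N(0,I_n)$ i.i.d. A known covariance $\sigma^2I_n$ reduces to this case by rescaling $x_t$ and $u_t$. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$, where $Q$ and $R$ are known and have eigenvalues in $[\alpha_0,\alpha_1]$, with $\alpha_0>0$. We write
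\[
\theta=(A\ \ B),\qquad \theta_*=(A_*\ \ B_*),\qquad z_t=(x_t^\top\ u_t^\top)^\top,\qquad \theta[K]=A+BK .
\]
Note that $\theta[K]$ is linear in $\theta$.

For stabilizable $\theta$, let $P_\theta$ be the stabilizing solution of the algebraic Riccati equation, and let
\[
\Psi_\theta=R+B^\top P_\theta B,\qquad K_\theta=-\Psi_\theta^{-1}B^\top P_\theta A,\qquad F_\theta=\theta[K_\theta].
\]
The gain $K_\theta$ is optimal, and its average cost is $J_\theta=\Tr(P_\theta)$. Omitting subscripts, we have the standard identities
\begin{gather}
x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u-Kx)^\top\Psi(u-Kx),\label{eq:square}\\
P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0.\label{eq:opt}
\end{gather}

\subsection{Adaptive Control with Hints}
The controller knows a horizon $T\ge16$ and a nonempty set $\Theta\subset\real^{n\times(n+m)}$ that contains $\theta_*$. The history $H_t$ consists of a random seed, the states up to time $t$, and the inputs and hints before time $t$. The seed is independent of the noise, and its law does not depend on $\theta_*$.

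At time $t$ an adviser draws a hint $h_t$ from a kernel $q_{t,\theta_*}(\cdot\mid H_t)$ on a standard Borel space. The hint may be an empty symbol. The controller then chooses $u_t$ as a measurable function of $(H_t,h_t)$. We call the adviser and the controller together a \emph{scheme}. Its expected regret at time $t$ is
\[
\Reg_t(\theta)=\E_\theta\Big[\sum_{s=1}^tx_s^\top Qx_s+u_s^\top Ru_s\Big]-tJ_\theta,\qquad \Reg_t=\sup_{\theta\in\Theta}\Reg_t(\theta).
\]

\begin{definition}\label{def:bits}
A scheme uses at most $b$ bits by time $t$ if there are kernels $\bar q_s$, not depending on $\theta$, such that
\[
\E_\theta\sum_{s=1}^t\KL\big(q_{s,\theta}(\cdot\mid H_s)\,\big\|\,\bar q_s(\cdot\mid H_s)\big)\le b\log2\qquad\text{for all }\theta\in\Theta .
\]
\end{definition}

For example, the answers to at most $b$ adaptively chosen and adaptively timed yes/no questions use at most $b$ bits, as one sees by letting $\bar q_s$ answer with fair coins. The definition also covers real-valued noisy hints, and it charges for information conveyed by the timing of hints.

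\begin{definition}
In a \emph{sign hint for $B_*$}, the controller chooses $\widehat B,V\in\real^{n\times m}$ and is told truthfully whether $\langle V,B_*-\widehat B\rangle\ge0$. Sign hints for $A_*$ are defined in the same way.
\end{definition}

Such a hint can be read off from $\gamma(B_*-\widehat B)$ for any unknown $\gamma>0$. Unlike in~\cite{AGL22}, the matrix $\widehat B$ need not be the least squares estimate.

\section{Main Result}
The following assumption is in force throughout.

\begin{assumption}\label{as}
There are known $\phi,\nu\ge1$ and a known gain $K_0$ such that, for every $\theta\in\Theta$, we have $\|\theta\|\le\phi$ and $K_0$ stabilizes $\theta$ with average cost at most $\nu$.
\end{assumption}

Unless stated otherwise, constants depend only on $(n,m,\alpha_0,\alpha_1,\phi,\nu)$. In particular, they are the same for all subsets of $\Theta$. The value of $C$ may change from line to line.

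Let $k=\sqrt{\nu/\alpha_0}\ge1$. For $\theta\in\Theta$ and $K\in\{K_0,K_\theta\}$, the solution $P$ of $P=Q+K^\top RK+\theta[K]^\top P\theta[K]$ satisfies $\alpha_0I\preceq P\preceq\nu I$. Hence
\begin{equation}\label{eq:stab}
\|K\|\le k,\qquad \theta[K]^\top P\,\theta[K]\preceq(1-k^{-2})P,\qquad \|\theta[K]^s\|\le k(1-k^{-2})^{s/2}.
\end{equation}

A \emph{profile} is a nondecreasing function $\rho:[1,\infty)\to[1,\infty)$ such that $\rho(s)/s$ is nonincreasing. It represents a target regret curve and may depend on $T$. Examples are constants and the powers $s^\alpha$ with $0\le\alpha\le1$. For $\theta,\theta'\in\Theta$, we measure the difference of the optimal gains and of the closed loops by
\[
d_K(\theta,\theta')=\|K_\theta-K_{\theta'}\|,\qquad
\dcl(\theta,\theta')=\max\big\{\|(\theta-\theta')[K_\theta]\|,\ \|(\theta-\theta')[K_{\theta'}]\|\big\}.
\]

\begin{definition}\label{def:conf}
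Two systems $\theta,\theta'$ are \emph{$(\rho,s)$-confusable} if
\begin{equation}\label{eq:conf}
d_K(\theta,\theta')^2\ge\frac{\rho(s)}s,\qquad\|\theta-\theta'\|^2\le\frac1{\rho(s)},\qquad\dcl(\theta,\theta')^2\le\frac1s .
\end{equation}
For $S\subset\Theta$, the graph $G_t(S,\rho)$ has vertex set $S$ and joins two systems if they are $(\rho,s)$-confusable for some real $s\in[1,t]$. The size of its largest clique is $N_t(S,\rho)$.
\end{definition}

Informally, the first inequality says that using the gain of one system on the other for $s$ steps exhausts the allowance $\rho(s)$. The second says that exploration costing $\rho(s)$ cannot reliably separate the two systems. The third says that $s$ steps of optimal control cannot do so either. We record two consequences of~\eqref{eq:conf}, the second by a volume argument:
\begin{equation}\label{eq:basic}
\dcl^2\le d_K^2/\rho(s)\ \text{ for $(\rho,s)$-confusable pairs},\qquad N_t(\Theta,\rho)\le(1+2k\sqrt t)^{mn}.
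\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, there is a constant $C$ such that the following hold for every $T\ge16$ and every profile $\rho$.
\begin{enumerate}
\item[(i)] If a scheme has $\Reg_s\le\rho(s)$ for all $s\le T$ and uses at most $b$ bits by time $t\le T$, then
\[
b\ge\log_2N_t(\Theta,\,C\rho\log^2T)-\tfrac12 .
\]
For constant $\rho$, it is enough to assume $\Reg_T\le\rho$.
\item[(ii)] For every integer $r\ge2$, Algorithm~\ref{alg} has $\Reg_t\le Cr\rho(t)\log^2T$ for all $t\le T$. On every run and for all $t\le T$, it requests at most
\[
\log_2N_t(\Theta,\rho)+(3mn+1)\log_rt
\]
sign hints for $B_*$ by time $t$. If $N_T(\Theta,\rho)=1$, it requests none.
\item[(iii)] There is a scheme with $\Reg_t\le C\rho(t)\log^6T$ for all $t\le T$ whose only hint is a deterministic function of $\theta_*$, given before the first input. The length of this hint in bits is at most
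\[
\log_2N_T(\Theta,\rho)+2\log_2\log T+C .
\]
\end{enumerate}
\end{theorem}

Applying (ii) with $r=\lceil\log T\rceil$, and (iii), to the profile $C\rho\log^2T$ of part (i) gives a comparison that does not mention the graph.

\begin{corollary}
Under Assumption~\ref{as}, suppose that some scheme has $\Reg_t\le\rho(t)$ and uses at most $b(t)$ bits by time $t$, for all $t\le T$. Then:
\begin{enumerate}
\item regret $C\rho(t)\log^5T$ is achievable for all $t\le T$ with at most $b(t)+\frac12+\frac{(3mn+1)\log t}{\log\log T}$ sign hints for $B_*$ by each time $t$;
\item regret $C\rho(t)\log^8T$ is achievable for all $t\le T$ with one initial hint of at most $b(T)+2\log_2\log T+C$ bits.
\end{enumerate}
\end{corollary}

Taking $\rho=1$ and $r=2$ in (ii) and using~\eqref{eq:basic}, we see that $\mathcal O(\log T)$ sign hints always give the $\mathcal O(\log^2T)$ regret of~\cite{AGL22}. Many classes need fewer, as Section~\ref{sec:semi} and Appendix~B show. We do not claim that the powers of $\log T$ or the additive terms are optimal. Our algorithms use clique numbers of subsets of $\Theta$, and we do not address how to compute them.

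The proofs work with the accumulated input error
\[
\ell_t(\theta)=\sum_{s=1}^t\|u_s-K_\theta x_s\|^2 .
\]
By Lemma~\ref{lem:regret} in Appendix~A, every scheme satisfies
\begin{equation}\label{eq:regret}
\Reg_t(\theta)\le C\,\E_\theta\ell_t(\theta),\qquad \E_\theta\ell_t(\theta)\le C\big(1+\Reg_t(\theta)_+\big).
\end{equation}
We prove part (ii) in Section~\ref{sec:B}, part (i) in Section~\ref{sec:lower}, and part (iii) in Section~\ref{sec:single}.

\section{Hints for $B_*$}\label{sec:B}
The algorithm runs in geometrically growing epochs and has an abort rule, as in~\cite{CCK20,AGL22}. It maintains a set of candidate systems. In each epoch, the data shrink this set until any two candidates with sufficiently different gains are confusable. Hints then select a subset on which the gain is nearly constant. The questions are weighted by clique numbers, so that a long sequence of answers forces a large drop in the clique number.

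For $j\ge0$ let $s_j=r^j$ and $\delta_j=\sqrt{\rho(s_j)/s_j}$. Let $a\ge1$ be the constant of Lemma~\ref{lem:geom} below, and set
\[
\kappa=\max\{2k,\,a(2a+1)\},\qquad\epsilon=\min\Big\{\frac1{2\kappa},\frac1{8k^4}\Big\},\qquad\epsilon_j=\frac{\epsilon}{\sqrt{r\rho(s_{j-1})}}\quad(j\ge1).
\]
Let $\beta\ge1$ be a sufficiently large constant. With $n_T=\lfloor\log_rT\rfloor$, define the potential
\[
\Phi_j(S)=\sum_{i=j}^{n_T}2^{-i}\,\frac{N_{s_i}(S,\rho)}{N_{s_i}(\Theta,\rho)},\qquad1\le j\le n_T .
\]

\begin{algorithm}
\caption{\textbf{Online Adaptive Control with Sign Hints for $B_*$}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Theta$, $K_0$, $T$, $\rho$, $r$
\STATE \textbf{Initialize} $S_0=\Theta$ and $\widehat K_0=K_0$
\FOR{$j=1,2,\ldots$, stopping after time $T$,}
\STATE play $u_t=K_0x_t+\eta_t$ for $\lceil\beta\epsilon_j^{-2}\log T\rceil$ steps; regress $x_{t+1}$ on $z_t$ to get $\widetilde\theta_j$
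\STATE play $u_t=\widehat K_{j-1}x_t$ for $\lceil\beta s_j\log T\rceil$ steps; regress $x_{t+1}$ on $x_t$ to get $\widetilde F_j$
\STATE $S_j^-=\{\theta\in S_{j-1}:\ \|\theta-\widetilde\theta_j\|\le\epsilon_j/2,\ \|\theta[\widehat K_{j-1}]-\widetilde F_j\|\le1/(4\sqrt{s_j})\}$
\IF{$N_T(\Theta,\rho)=1$}
\STATE $S_j=S_j^-$
\ELSE
\STATE pick $\theta^\circ\in S_j^-$; let $Z=P_{\theta^\circ}F_{\theta^\circ}$ and $g(\theta)=B^\top Z$
\STATE split $S_j^-$ into cells according to the integer matrix $\lfloor g(\theta)/(2a\delta_j)\rfloor$
\STATE select a cell $S_j$ by the search of Lemma~\ref{lem:search}, with weights $\Phi_j(\text{cell})$, using sign hints
\ENDIF
\STATE pick $\theta\in S_j$ and set $\widehat K_j=K_\theta$
\ENDFOR
\STATE \textbf{Abort rule:} once $\|x_t\|>T$ or $S_j^-=\emptyset$, play $u_t=K_0x_t$ until time $T$, without hints
\end{algorithmic}
\end{algorithm}

The $\eta_t\sim\mathcal N(0,I_m)$ are i.i.d. We call Lines~3 and~4 \emph{phases}. Each regression is the ridge estimate of Lemma~\ref{lem:ls}, computed from all steps of the phase except the first, and rounded entrywise to a multiple of $T^{-2}$. Because of the rounding, only countably many candidate sets can occur, so the algorithm is measurable for every $\Theta$.

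Lines~5--12 are executed at the first time step $\tau_j$ of epoch $j+1$, provided that $\tau_j\le T$. With $\tau_0=1$ we have $\tau_j\ge s_j$ for all $j$. Each entry of $g(\theta)$ has the form $\langle V,B\rangle$. If $V=0$, the entry is never queried. Otherwise, comparing it with a threshold $y$ is the sign hint with $\widehat B=yV/\|V\|_F^2$.

The proof of Theorem~\ref{thm:main}(ii) proceeds as follows. Lemmas~\ref{lem:sens} and~\ref{lem:geom} show that on $S_j^-$ the gain is determined, to the required accuracy, by the linear function $g$ of $B$. Lemma~\ref{lem:count} counts the hints. We then bound the regret on an event of high probability and on its complement.

\begin{lemma}\label{lem:search}
Let $X\subset\mathbb Z^d$ be finite, with positive weights $p(x)$ of total $W$. There is a decision tree, whose nodes compare one coordinate with a threshold and whose leaves are the points of $X$, that identifies each $x\in X$ after at most $\log_2(W/p(x))+2d$ comparisons.
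\end{lemma}
\begin{proof}
For $d=1$ this is the alphabetic code of Gilbert and Moore~\cite{GM59}, whose lengths are $\lceil\log_2(W/p(x))\rceil+1$. In general, find the coordinates one at a time. Let $W_i$ be the total weight of the points that agree with $x$ in the first $i$ coordinates. Then coordinate $i$ costs at most $\log_2(W_{i-1}/W_i)+2$ comparisons, and the sum telescopes.
\end{proof}

The next lemma is a finite-difference version of the formula in~\cite{SF20} for the derivative of the gain in directions that preserve the closed loop.

\begin{lemma}\label{lem:sens}
Let $\theta,\theta'\in\Theta$, and mark the quantities belonging to $\theta'$ with a prime. Then
\[
\|\Psi'(K-K')+(B-B')^\top PF\|\le C\dcl,\qquad\|PF-P'F'\|\le C(\dcl+d_K).
\]
In particular, $d_K\le C\|\theta-\theta'\|$.
\end{lemma}
\begin{proof}
Let $\check F=\theta'[K]$, so that $\|\check F-F\|\le\dcl$. By~\eqref{eq:square} for $\theta'$ with $u=Kx$, we have $Q+K^\top RK+\check F^\top P'\check F\succeq P'$. Together with~\eqref{eq:opt}, this gives
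\[
P-P'\succeq F^\top PF-\check F^\top P'\check F\succeq F^\top(P-P')F-C\dcl I .
\]
Iterating and using~\eqref{eq:stab}, we get $P-P'\succeq-C\dcl I$. By symmetry, $\|P-P'\|\le C\dcl$, and therefore $\|P'\check F-PF\|\le C\dcl$. Next, $\Psi'(K-K')=RK+B'^\top P'\check F$ and $RK=-B^\top PF$. Hence
\[
\Psi'(K-K')+(B-B')^\top PF=B'^\top(P'\check F-PF),
\]
which proves the first bound. The second follows from $\check F-F'=B'(K-K')$. The last follows from the first, since $\Psi'\succeq\alpha_0I$ and $\dcl\le(1+k)\|\theta-\theta'\|$.
\end{proof}

\begin{lemma}\label{lem:geom}
There is a constant $a\ge1$ such that, on every run and for every $j\ge1$ for which $S_j$ is computed:
\begin{enumerate}
\item For $\theta,\theta',\theta''\in S_j^-$ we have $\|\theta-\theta'\|\le\epsilon_j\le\rho(s_j)^{-1/2}$ and $\|(\theta-\theta')[K_{\theta''}]\|\le s_j^{-1/2}$. Thus $\theta,\theta'$ are $(\rho,s_j)$-confusable whenever $d_K\ge\delta_j$.
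\item If $g$ is computed, then for $\theta,\theta'\in S_j^-$,
\begin{equation}\label{eq:proxy}
\|g(\theta)-g(\theta')\|_\infty\le a(d_K+\delta_j),\qquad d_K\le a\big(\|g(\theta)-g(\theta')\|_\infty+\delta_j\big).
\end{equation}
\item For $\theta\in S_j$ we have $\|K_\theta-\widehat K_j\|\le\kappa\delta_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$. Statement~3 holds for $j=0$, because $\delta_0\ge1$ and $\kappa\ge2k$. Assume that it holds for $j-1$. Note that $\rho(s_j)\le r\rho(s_{j-1})$ and $\epsilon_j\delta_{j-1}=\epsilon/\sqrt{s_j}$. The definition of $S_j^-$ gives the bound on $\|\theta-\theta'\|$, as well as
\[
\|(\theta-\theta')[K_{\theta''}]\|\le\|(\theta-\theta')[\widehat K_{j-1}]\|+\epsilon_j\kappa\delta_{j-1}\le\frac{1/2+\epsilon\kappa}{\sqrt{s_j}}\le\frac1{\sqrt{s_j}} .
\]
This proves statement~1. By Lemma~\ref{lem:sens},
\[
\|(B-B')^\top(Z-P_\theta F_\theta)\|\le C\epsilon_j\big(s_j^{-1/2}+2\kappa\delta_{j-1}\big)\le2Cs_j^{-1/2}.
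\]
Using Lemma~\ref{lem:sens} again, together with $s_j^{-1/2}\le\delta_j$, we get
\[
\|\Psi_{\theta'}(K_\theta-K_{\theta'})+g(\theta)-g(\theta')\|\le C\delta_j .
\]
This constant does not depend on $\kappa$ or $\epsilon$, since we used only $\epsilon\le1$ and $\epsilon\kappa\le1/2$. As $\alpha_0I\preceq\Psi_{\theta'}\preceq CI$, statement~2 follows, and the choice of $a$ is not circular.

Two members of one cell have $d_K\le a(2a+1)\delta_j$ by~\eqref{eq:proxy}. If instead $N_T(\Theta,\rho)=1$, then statement~1 and $s_j\le T$ give $d_K<\delta_j$ on all of $S_j^-$. In both cases statement~3 follows.
\end{proof}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg} requests at most $\log_2N_t(\Theta,\rho)+(3mn+1)\log_rt$ hints by time $t$.
\end{lemma}
\begin{proof}
Group the cells of $S_j^-$ into at most $2^{mn}$ classes according to their integer matrices modulo $2$. Suppose that $\theta$ and $\theta'$ lie in different cells of one class. Then $\|g(\theta)-g(\theta')\|_\infty>2a\delta_j$, so $d_K>\delta_j$ by~\eqref{eq:proxy}, and the two systems are $(\rho,s_j)$-confusable. Hence, for $i\ge j$, a union of cliques of $G_{s_i}$, one from each cell of the class, is again a clique. It follows that
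\[
\sum_{\text{cells }S}\Phi_j(S)\le2^{mn}\Phi_j(S_j^-)\le2^{mn}\Phi_j(S_{j-1}).
\]
By Lemma~\ref{lem:search}, epoch $j$ uses at most $\log_2\big(\Phi_j(S_{j-1})/\Phi_j(S_j)\big)+3mn$ hints. We have $\Phi_{i+1}\le\Phi_i$, $\Phi_1(\Theta)\le1$ and $\Phi_j(S_j)\ge2^{-j}/N_{s_j}(\Theta,\rho)$. So the first $j$ epochs use at most $\log_2N_{s_j}(\Theta,\rho)+(3mn+1)j$ hints in total. Finally, the hints of epoch $j$ are requested by time $t$ only if $r^j=s_j\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
It remains to bound the regret. Let $W=\max_{t\le T}(\|w_t\|+\|\eta_t\|)$. The abort rule and~\eqref{eq:stab} give $\|z_t\|\le C(T+W)$ on every run. Therefore
\begin{equation}\label{eq:crude}
\E[\ell_T(\theta_*)^2]\le CT^6 .
\end{equation}
In particular, we may assume that $T$ exceeds any fixed constant. Let $\Ev_w$ be the event that
\[
\sum_{t\in I}(\|w_t\|^2+\|\eta_t\|^2)\le C(|I|+\log T)\quad\text{for every interval }I\subset\{1,\dots,T\}.
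\]
For a suitable $C$, a Chernoff bound and a union bound give $\PP(\Ev_w^c)\le T^{-7}$. Call $\widetilde\theta_j$ or $\widetilde F_j$ \emph{accurate} if $\theta_*$ satisfies the corresponding inequality in Line~5.

As long as all estimates have been accurate, $\theta_*$ remains a candidate. For $j\ge1$ we then have $\widehat K_j=K_\theta$ with $\|\theta-\theta_*\|\le\epsilon$. In the operator norm induced by $x\mapsto(x^\top P_\theta x)^{1/2}$, the matrix $\theta_*[K_\theta]$ has norm at most
\[
\sqrt{1-k^{-2}}+k(1+k)\epsilon\le\gamma:=1-1/(4k^2).
\]
So every closed-loop matrix $M$ used up to and including the first inaccurate phase satisfies $\|M^s\|\le k\gamma^s$. Each completed phase has length at least $\beta$, and we take $\beta$ so large that $k\gamma^\beta\le1/2$.

On $\Ev_w$, such a phase takes a state $x$ to a state of norm at most $\|x\|/2+C\sqrt{\log T}$. Hence $\|z_t\|^2\le C\log T$ throughout these phases, and no abort occurs during them. By Young's convolution inequality, such a phase of scheduled length $L\ge\log T$ also satisfies
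\begin{equation}\label{eq:energy}
\sum_{t\in\text{phase}}(\|x_t\|^2+\|\eta_t\|^2)\le CL .
\end{equation}

Now apply Lemma~\ref{lem:ls} to each phase whose estimate is computed by time $T$. We condition on the start of the phase, run its feedback to the end regardless of the abort rule, and use the filtration $\sigma(w_1,\dots,w_{t-1},\eta_1,\dots,\eta_t)$. The regressors have conditional covariance at least $(1+k)^{-2}I$. If $\beta$ is large, the lemma shows that the probability that $\Ev_w$ holds and a given phase is the first inaccurate one is at most $T^{-8}$. Let $\Ev$ be the event that $\Ev_w$ holds and all estimates are accurate. Then $\PP(\Ev^c)\le2T^{-7}\le T^{-6}$.

On $\Ev$, by~\eqref{eq:energy} and statement~3 of Lemma~\ref{lem:geom}, epoch $j$ contributes at most
\[
C\epsilon_j^{-2}\log T+C\kappa^2\delta_{j-1}^2s_j\log T\le Cr\rho(s_{j-1})\log T
\]
to $\ell_t(\theta_*)$. It starts by time $t$ only if $s_{j-1}\le t$, which holds for at most $1+\log_rt$ epochs. Thus $\ell_t(\theta_*)\le Cr\rho(t)\log^2T$ on $\Ev$. By~\eqref{eq:crude} and the Cauchy--Schwarz inequality, $\E[\mathbf 1\{\Ev^c\}\ell_T(\theta_*)]\le C$. The claim follows from~\eqref{eq:regret}.
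\end{proof}

\section{A Lower Bound for Arbitrary Hints}\label{sec:lower}
The members of a clique need not stay indistinguishable until time $t$, so no fixed system can serve as a reference for all of them. We use a reference process whose dynamics follow the candidate that best explains the inputs chosen so far. Estimating the gain from the inputs of a low-regret controller is an idea from~\cite{SF20}. The last step is Fano's argument with a reference measure, as in~\cite{CFHQRX24}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By~\eqref{eq:regret} and the monotonicity of $\ell_s$ in $s$, either hypothesis gives
\begin{equation}\label{eq:ell}
\E_\theta\ell_s(\theta)\le C\rho(s)\qquad\text{for all }s\le T,\ \theta\in\Theta .
\end{equation}
Let $M$ be a large constant; the constants $C$ below do not depend on it. Put $\Lambda=M^2\log^2T$ and $\rho'=\Lambda\rho$. Let $S$ be a largest clique of $G_t(\Theta,\rho')$ and let $N=|S|$. We may assume that $N\ge2$. By~\eqref{eq:basic}, $\log N\le C\log T$.

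Let $t_0=\lceil M\log T\rceil$. The existence of an edge implies $4k^2\ge\Lambda/t$, so $t>t_0$ for large $M$. Let $t_j=\min\{2^jt_0,t\}$, and let $l\le C\log T$ be the first index with $t_l=t$.

\emph{Step 1: Good events.} For $\theta\in S$ and $0\le j\le l$, let $\Ev_j(\theta)$ be the event that, for all $i\le j$ and $\theta'\in S$,
\[
\ell_{t_i}(\theta)<\frac{\rho'(t_i)}{32},\qquad\sum_{s=1}^{t_i}\|(K_\theta-K_{\theta'})x_s\|^2\ge\frac{t_i}8\,d_K(\theta,\theta')^2 .
\]
For the first condition, use~\eqref{eq:ell} and Markov's inequality. For the second, apply Lemma~\ref{lem:ball} to $v^\top x_2,\dots,v^\top x_{t_i}$, where $v$ is a top right singular vector of $K_\theta-K_{\theta'}$. For large $M$ we obtain
\begin{equation}\label{eq:p}
\PP_\theta(\Ev_l(\theta)^c)\le(l+1)\Big(\frac C\Lambda+Ne^{-(t_0-1)/4}\Big)\le\frac C{M\log T}.
\end{equation}

Let $\widehat\theta_j$ minimize $\ell_{t_j}$ over $S$, with ties broken in a fixed order. Then $\sum_{s\le t_j}\|(K_\theta-K_{\widehat\theta_j})x_s\|^2\le4\ell_{t_j}(\theta)$. So, on $\Ev_j(\theta)$,
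\begin{equation}\label{eq:dk}
d_K(\theta,\widehat\theta_j)^2\le\frac{32\,\ell_{t_j}(\theta)}{t_j}<\frac{\rho'(t_j)}{t_j}.
\end{equation}
If $\widehat\theta_j\ne\theta$, the two are $(\rho',s)$-confusable for some $s\le t$. Since $\rho'(s)/s$ is nonincreasing, \eqref{eq:dk} forces $s>t_j$. For $j=l$ this is impossible. Thus $\widehat\theta_l=\theta$ on $\Ev_l(\theta)$, and the events $\Ev_l(\theta)$, $\theta\in S$, are disjoint. For general $j$, \eqref{eq:conf}, \eqref{eq:basic} and~\eqref{eq:dk} show that on $\Ev_j(\theta)$,
\begin{equation}\label{eq:close}
\|\theta-\widehat\theta_j\|^2\le\frac1{\rho'(t_j)},\qquad
\dcl(\theta,\widehat\theta_j)^2\le\min\Big\{\frac{4k^2}{\rho'(t_j)},\ \frac{32\,\ell_{t_j}(\theta)}{t_j\,\rho'(t_j)},\ \frac1{t_j}\Big\}.
\end{equation}

\emph{Step 2: The reference process.} Fix $\theta^\circ\in S$. Define a law $\QQ$ on histories up to $u_t$ as follows. The seed and the controller are unchanged, and the hints are drawn from the kernels $\bar q_s$ of Definition~\ref{def:bits}. The state $x_{s+1}$ is drawn from $\mathcal N(\theta^\circ z_s,I)$ for $s<t_0$, and from $\mathcal N(\widehat\theta_jz_s,I)$ for $t_j\le s<t_{j+1}$. By disjointness, we can fix $\theta\in S$ with $\QQ(\Ev_l(\theta))\le1/N$.

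Define $\QQ'$ in the same way, except that $\widehat\theta_j$ is replaced by $\theta$ whenever $\Ev_j(\theta)$ fails. This is causal, because $\widehat\theta_j$ and $\Ev_j(\theta)$ are determined once $u_{t_j}$ is chosen. The kernels of $\QQ$ and $\QQ'$ agree along every history in $\Ev_l(\theta)$, so $\QQ'(\Ev_l(\theta))\le1/N$. By the chain rule,
\begin{align}
\KL(\PP_\theta\|\QQ')\le{}&b\log2+\frac12\E_\theta\sum_{s<t_0}\|(\theta-\theta^\circ)z_s\|^2\nonumber\\
&+\frac12\sum_{j<l}\E_\theta\Big[\mathbf 1\{\Ev_j(\theta)\}\sum_{t_j\le s<t_{j+1}}\|(\theta-\widehat\theta_j)z_s\|^2\Big].\label{eq:chain}
\end{align}

\emph{Step 3: Bounding the divergence.} Under $\PP_\theta$ we have $x_{s+1}=F_\theta x_s+B(u_s-K_\theta x_s)+w_s$. With $W_s=\sum_{i\le s}\|w_i\|^2$, Young's inequality and~\eqref{eq:stab} give
\[
\sum_{i\le s}\|z_i\|^2\le C\big(\ell_s(\theta)+W_s\big).
\]
Since $\|\theta-\theta^\circ\|^2\le1/\rho'(1)$ and $\rho(t_0)\le t_0\rho(1)$, the first expectation in~\eqref{eq:chain} is at most $Ct_0/\Lambda$. For block $j$, we use
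\begin{gather*}
\|(\theta-\widehat\theta_j)z_s\|^2\le2\dcl(\theta,\widehat\theta_j)^2\|x_s\|^2+2\|\theta-\widehat\theta_j\|^2\|u_s-K_\theta x_s\|^2,\\
\sum_{s\le t_{j+1}}\|x_s\|^2\le C\big(\ell_{t_{j+1}}(\theta)+4nt_j+(W_{t_{j+1}}-2nt_{j+1})_+\big).
\end{gather*}
Multiply the three terms in the last line by the three bounds on $\dcl^2$ in~\eqref{eq:close}, in the same order. On $\Ev_j(\theta)$, the sum over block $j$ is then at most
\[
C\,\frac{\ell_{t_{j+1}}(\theta)}{\rho'(t_j)}+C\,\frac{(W_{t_{j+1}}-2nt_{j+1})_+}{t_j}.
\]
A chi-square variable $W$ with mean $y$ satisfies $\E(W-2y)_+\le\E(W-y)^2/(4y)=1/2$. Also, $\rho(t_{j+1})\le2\rho(t_j)$. Hence block $j$ contributes at most $C/\Lambda+C/t_j$, and
\[
\KL(\PP_\theta\|\QQ')\le b\log2+\frac{C(t_0+l)}\Lambda+\frac C{t_0}\le b\log2+\frac CM .
\]

\emph{Step 4: Conclusion.} Let $p=\PP_\theta(\Ev_l(\theta)^c)$, and let $H(p)$ be its binary entropy. Data processing and~\eqref{eq:p} give
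\[
\KL(\PP_\theta\|\QQ')\ge(1-p)\log N-H(p)\ge\log N-C/M-H(p).
\]
Since $p\le C/M$, a sufficiently large constant $M$ yields $b\ge\log_2N-1/2$.
\end{proof}

\section{Hints for $A_*$ and Partially Informed Advisers}
By Theorem~\ref{thm:main}, an adviser who knows only $B_*$ is nearly as useful as one who knows the whole system. We now consider other kinds of partial knowledge. The condition in the first statement below is the uniform version of the one used in~\cite{CCK20,AGL22}.

\begin{theorem}
Let Assumption~\ref{as} hold, let $\rho$ be a profile, and let $\psi$ be any function on $\Theta$.
\begin{enumerate}
\item If $K_\theta K_\theta^\top\succeq\mu I$ on $\Theta$ for a known $\mu>0$, then the bounds of Theorem~\ref{thm:main}(ii) are achievable with sign hints for $A_*$, with $C$ depending also on $\mu$.
\item If no edge of $G_T(\Theta,\rho)$ joins two systems with the same value of $\psi$, then the bounds of Theorem~\ref{thm:main}(ii) are achievable with yes/no questions about $\psi(\theta_*)$.
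\item If some edge of $G_T(\Theta,C\rho\log^2T)$ joins two systems with the same value of $\psi$, then no scheme whose hint kernels depend on $\theta$ only through $\psi(\theta)$ has $\Reg_t\le\rho(t)$ for all $t\le T$.
\end{enumerate}
\end{theorem}
\begin{proof}
The analysis in Section~\ref{sec:B} uses $g$ only through~\eqref{eq:proxy}. For the first two statements it therefore suffices to replace $g$ by another function that satisfies~\eqref{eq:proxy}, possibly with a larger constant $a$.

For statement~1, let $K^+=K_{\theta^\circ}^\top(K_{\theta^\circ}K_{\theta^\circ}^\top)^{-1}$. By statement~1 of Lemma~\ref{lem:geom}, for $\theta,\theta'\in S_j^-$,
\[
\|(A-A')K^++(B-B')\|=\|(\theta-\theta')[K_{\theta^\circ}]K^+\|\le(\mu s_j)^{-1/2}.
\]
So the increments of $-(AK^+)^\top Z$ differ from those of $B^\top Z$ by at most $C\mu^{-1/2}\delta_j$. This function satisfies~\eqref{eq:proxy} and is linear in $A$.

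For statement~2, choose a representative of each level set of $\psi$ in $S_j^-$. Let $g(\theta)$ be the optimal gain of the representative of $\theta$. Then $g$ is a function of $\psi(\theta)$. Statement~1 of Lemma~\ref{lem:geom} and the hypothesis give $\|g(\theta)-K_\theta\|<\delta_j$, which implies~\eqref{eq:proxy}.

For statement~3, restrict $\Theta$ to the two systems. Their hint kernels coincide, so the scheme uses zero bits. Theorem~\ref{thm:main}(i) would then give $0\ge1-1/2$.
\end{proof}

\section{A Single Hint}\label{sec:single}
By Theorem~\ref{thm:main}(ii), an independent set of the confusability graph can be controlled without hints. So the adviser only needs to send the color of $\theta_*$ in a proper coloring. We bound the number of colors by splitting $\Theta$ into a few parts and, on each part, placing a cograph between two confusability graphs. The parts come from the shifted-grid argument of Chan~\cite{Chan98}. That the chromatic and clique numbers of a cograph agree is classical~\cite{Sei74}.

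\begin{lemma}\label{lem:color}
There is $\Lambda\in[1,C\log^4T]$ such that $G_T(\Theta,\Lambda\rho)$ has a proper coloring with at most $CN_T(\Theta,\rho)\log^2T$ colors.
\end{lemma}
\begin{proof}
Let $l=\lfloor\log_2T\rfloor$. For $0\le j\le l$, let $s_j=2^j$, $\rho_j=\rho(s_j)$ and $\delta_j=\sqrt{\rho_j/s_j}$. In this proof we set
\[
d=n+m,\quad M=1+2d^2(l+1),\quad c=2d+k,\quad\zeta=\frac1{2cd},\quad\sqrt\Lambda=\frac{4cM^2}\zeta .
\]

\emph{Step 1: Labels.} For a matrix $X$ with at most $d$ rows and columns, a mesh $h>0$ and a shift $q\in\{0,\dots,M-1\}$, the \emph{label} of $(X,h)$ is $\lfloor X/h-q/M\rfloor$, where $q/M$ is subtracted from every entry. Call $q$ \emph{good} for $(X,h)$ if every entry of $X/h-q/M$ has fractional part at least $1/M$. Each entry rules out exactly one shift. If $q$ is good for both $(X,h)$ and $(X',h)$, then
\begin{equation}\label{eq:grid}
\text{equal labels imply }\|X-X'\|\le dh,\qquad\text{different labels imply }\|X-X'\|\ge h/M .
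\end{equation}

For each $\theta$, choose a shift $q(\theta)$ that is good for all pairs $(K_\theta,M\delta_j)$, $0\le j\le l$. We call the resulting labels the \emph{gain labels}. Let $\Gamma_0(\theta)=0$. For $j\ge1$, let $\Gamma_j(\theta)$ be the lower corner of the grid cell specified by $q(\theta)$ and the gain label of level $j-1$. Since $\delta_{j-1}\le\sqrt2\delta_j$ and $\delta_0\ge1$, we have
\begin{equation}\label{eq:gamma}
\|K_\theta-\Gamma_j(\theta)\|\le cM\delta_j .
\end{equation}
Next choose a shift $q'(\theta)$ that is good for all the pairs
\[
\Big(\theta,\ \frac\zeta{M\sqrt{\rho_j}}\Big)\qquad\text{and}\qquad\Big(\theta[\Gamma_j(\theta)],\ \frac\zeta{\sqrt{s_j}}\Big),\qquad0\le j\le l .
\]
We call their labels the \emph{plant labels} and the \emph{loop labels}. Both shifts exist, because each involves fewer than $M$ entries.

The \emph{word} of $\theta$ lists the plant, loop and gain labels of level $0$, in this order, then those of level $1$, and so on. Split $\Theta$ into at most $M^2$ parts according to $(q,q')$, and fix one part $\Theta'$. Let $H$ be the graph on $\Theta'$ that joins two systems if their words differ and the first difference is in a gain label. Observe that two systems of $\Theta'$ whose words agree below level $j$ have the same $\Gamma_j$.

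\emph{Step 2: Every edge of $H$ is an edge of $G_T(\Theta',\rho)$.} Suppose that the first difference is in the gain label of level $j$. By~\eqref{eq:grid}, $d_K\ge\delta_j$ and $\|\theta-\theta'\|\le d\zeta/(M\sqrt{\rho_j})\le\rho_j^{-1/2}$. By~\eqref{eq:grid} and~\eqref{eq:gamma},
\[
\dcl\le\frac{d\zeta}{\sqrt{s_j}}+\frac{d\zeta}{M\sqrt{\rho_j}}\,cM\delta_j=\frac{d\zeta(1+c)}{\sqrt{s_j}}\le\frac1{\sqrt{s_j}} .
\]
So the pair is $(\rho,s_j)$-confusable.

\emph{Step 3: Every edge of $G_T(\Theta',\Lambda\rho)$ is an edge of $H$.} Let $\theta,\theta'$ be $(\Lambda\rho,s)$-confusable, with $s_j\le s<2s_j$ and $j\le l$. Then $d_K^2\ge\Lambda\delta_j^2/2>(dM\delta_j)^2$, so the gain labels of level $j$ differ. Let $i\le j$ be the level of the first difference. We have
\[
\|\theta-\theta'\|\le(\Lambda\rho_i)^{-1/2}<\zeta/(M^2\sqrt{\rho_i}),
\]
so the plant labels of level $i$ agree. The two systems share $\Gamma_i$, so $d_K\le2cM\delta_i$ by~\eqref{eq:gamma}. Now~\eqref{eq:basic} gives $\dcl\le2cM/\sqrt{\Lambda s_i}$, and therefore
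\[
\|(\theta-\theta')[\Gamma_i]\|\le\dcl+cM\delta_i\|\theta-\theta'\|\le\frac{3cM}{\sqrt{\Lambda s_i}}<\frac\zeta{M\sqrt{s_i}} .
\]
So the loop labels of level $i$ agree as well, and the first difference is in a gain label.

\emph{Step 4: Coloring $H$.} Only finitely many words occur. We show that the chromatic and clique numbers of $H$ agree on the set of systems with any given prefix, by backward induction on the length of the prefix. A complete word gives an independent set. For a shorter prefix, split the set according to the next label. If this is a gain label, all edges between different subsets are present, and both numbers add over the subsets. Otherwise no such edge is present, and both numbers are maxima over the subsets.

By Step~2, $H$ can thus be colored with at most $N_T(\Theta,\rho)$ colors. By Step~3, this coloring is proper for $G_T(\Theta',\Lambda\rho)$. Use disjoint palettes for the parts, and note that $M\le C\log T$.
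\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The hint is the color of $\theta_*$ in Lemma~\ref{lem:color}. Its color class $S$ satisfies Assumption~\ref{as} and $N_T(S,\Lambda\rho)=1$. The controller runs Algorithm~\ref{alg} on $S$ with profile $\Lambda\rho$ and $r=2$. By part (ii), it needs no further hints and has regret at most $C\Lambda\rho(t)\log^2T$.
\end{proof}

\section{Hints for Semialgebraic Classes}\label{sec:semi}
A set is \emph{semialgebraic} if it is a finite Boolean combination of solution sets of polynomial inequalities. Known entries, sparsity constraints, rank constraints and polynomial parameterizations all lead to such classes, which may be singular or disconnected. In this section and in Appendix~B, constants may also depend on $\Theta$, $Q$ and $R$. The map $\theta\mapsto K_\theta$ is smooth and semialgebraic on the open set of stabilizable systems. We denote its derivative by $\dd K_\theta$.

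\begin{definition}
A linear subspace $V\subset\real^{n\times(n+m)}$ is \emph{$\varepsilon$-hidden at $\theta$} if
\[
\|\Delta[K_\theta]\|<\varepsilon\|\dd K_\theta(\Delta)\|\qquad\text{for all nonzero }\Delta\in V .
\]
The \emph{hidden dimension} $D(\Theta)$ is the largest $d$ such that, for every $\varepsilon>0$, some $d$-dimensional semialgebraic $C^1$ submanifold contained in $\Theta$ has an $\varepsilon$-hidden tangent space at some point.
\end{definition}

Since $\dd K_\theta$ is injective on a hidden subspace, $0\le D(\Theta)\le mn$.

\begin{theorem}\label{thm:semi}
Let $\Theta$ be semialgebraic and satisfy Assumption~\ref{as}, and let $D=D(\Theta)$. There is a constant $C$ such that, for all $T\ge16$:
\begin{enumerate}
\item one initial hint of at most $\frac D2\log_2T+C$ bits gives $\Reg_T\le C\log^2T$;
\item at most $\frac D2\log_2T+C\log T/\log\log T$ sign hints for $B_*$ give $\Reg_T\le C\log^3T$;
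\item for every number $\rho\ge1$, any scheme with $\Reg_T\le\rho$ needs at least $\frac D2\log_2T-C\log(\rho\log T)$ bits by time $T$.
\end{enumerate}
\end{theorem}

In particular, there is a gap. For such a class, either a bounded number of bits gives polylogarithmic regret, or at least $(\frac12-o(1))\log_2T$ bits are needed.

We use the following standard facts~\cite{BCR98,vdD98}. First-order formulas over semialgebraic sets define semialgebraic sets. A semialgebraic surjection has a semialgebraic section. A semialgebraic set is a finite disjoint union of semialgebraic $C^1$ submanifolds, and a semialgebraic map on such a manifold is $C^1$ on a dense open subset. A positive semialgebraic function $f$ on $(0,1)$ satisfies $f(\varepsilon)\ge\varepsilon^p$ for some $p$ and all small $\varepsilon$. We also need the next result.

\begin{lemma}[\cite{Kur92,KP06}]\label{lem:qc}
For each $d$ there is $M_d$ such that every bounded semialgebraic subset of $\real^d$ is a finite disjoint union of semialgebraic sets with the following property. Any two points $\xi,\xi'$ of one set are joined inside it by a piecewise smooth arc of length at most $M_d\|\xi-\xi'\|$.
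\end{lemma}

Below, $|\cdot|$ is the Frobenius norm on matrices and on pairs of matrices, and projections are orthogonal with respect to it.

\begin{lemma}\label{lem:semiup}
There is a constant profile $\rho_0$ such that, for every $T$, the graph $G_T(\Theta,\rho_0)$ has a proper coloring with at most $CT^{D/2}$ colors.
\end{lemma}
\begin{proof}
By the definition of $D$, there is $\varepsilon_*>0$ such that no semialgebraic $C^1$ submanifold in $\Theta$ of dimension greater than $D$ has an $\varepsilon_*$-hidden tangent space. Let $\varepsilon>0$ be small and put $\rho_0=\varepsilon^{-2}$. In this proof, $c$ denotes constants that depend only on $n$ and $m$.

\emph{Step 1: Almost flat pieces.} Partition $\Theta$ into finitely many semialgebraic sets of diameter at most $\varepsilon$. It suffices to color one of them, say $\Theta'$. Fix $(A^\circ\ B^\circ)\in\Theta'$ and define
\[
\Xi(\theta)=(K_\theta,\ F_\theta-B^\circ K_\theta).
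\]
Let $\pi_1$ and $\pi_2$ be the projections onto the two components. For $\theta,\theta'\in\Theta'$ and any direction $\Delta$,
\begin{align}
\pi_2\big(\Xi(\theta)-\Xi(\theta')\big)&=(\theta-\theta')[K_\theta]+(B'-B^\circ)(K_\theta-K_{\theta'}),\label{eq:xi}\\
\pi_2\,\dd\Xi_\theta(\Delta)&=\Delta[K_\theta]+(B-B^\circ)\,\dd K_\theta(\Delta).\label{eq:dxi}
\end{align}

Partition $\Xi(\Theta')$ into finitely many semialgebraic $C^1$ manifolds $X$, each with a subspace $V$ of the same dimension whose projector is within $\varepsilon$ of the projector onto every tangent space of $X$. To obtain this, start from any partition into manifolds and split the Grassmannian into finitely many small semialgebraic sets. Keep the relative interiors of their preimages under the tangent map, and treat the lower-dimensional remainder by induction.

Split each $X$ into \emph{pieces} by Lemma~\ref{lem:qc}. Integrating along arcs shows that every difference $v$ of two points of one piece satisfies
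\begin{equation}\label{eq:secant}
\operatorname{dist}(v,V)\le c\varepsilon|v| .
\end{equation}
Write $V=V_1\oplus V_2$, where $V_1$ is spanned by the right singular vectors of $\pi_2|_V$ with singular value at most $\sqrt\varepsilon$, and $V_2$ by the remaining ones.

\emph{Step 2: $\dim V_1\le D$.} Near a point $\xi\in X$, the manifold $X$ is a $C^1$ graph over $\xi+V$. Its part over $\xi+V_1$ is a semialgebraic $C^1$ manifold $X_1$ of dimension $\dim V_1$. Every tangent vector $v$ of $X_1$ satisfies $|\pi_2v|\le(\sqrt\varepsilon+\varepsilon)|v|$, and so $|\pi_2v|\le4\sqrt\varepsilon|\pi_1v|$ for small $\varepsilon$.

Take a semialgebraic section $X_1\to\Theta'$ of $\Xi$, and restrict it to a nonempty open semialgebraic subset on which it is $C^1$. It has the smooth left inverse $\Xi$, so its image is a semialgebraic $C^1$ submanifold in $\Theta$ of dimension $\dim V_1$. If $\Delta\ne0$ is tangent to this image at $\theta$, then $\dd\Xi_\theta(\Delta)$ is a nonzero tangent vector of $X_1$. Hence $\dd K_\theta(\Delta)\ne0$, and~\eqref{eq:dxi} gives $\|\Delta[K_\theta]\|\le c\sqrt\varepsilon\|\dd K_\theta(\Delta)\|$. If $c\sqrt\varepsilon<\varepsilon_*$, we conclude that $\dim V_1\le D$.

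\emph{Step 3: The coloring.} Let $\theta,\theta'$ be adjacent in $G_T(\Theta',\rho_0)$ and have images in one piece. Then $\dcl\le\varepsilon d_K$ and $d_K\ge1/(\varepsilon\sqrt T)$. By~\eqref{eq:xi}, the vector $v=\Xi(\theta)-\Xi(\theta')$ satisfies $|\pi_2v|\le c\varepsilon|v|$. Let $v_1$ and $v_2$ be its projections onto $V_1$ and $V_2$. Since $\pi_2v_1$ is orthogonal to $\pi_2v_2$, \eqref{eq:secant} gives
\[
\sqrt\varepsilon|v_2|\le|\pi_2(v_1+v_2)|\le c\varepsilon|v| .
\]
For small $\varepsilon$ it follows that $|v_1|\ge|v|/2>T^{-1/2}$. Tile $V_1$ by cubes of diameter $T^{-1/2}$. Color $\theta$ by the piece containing $\Xi(\theta)$ and the cube containing the projection of $\Xi(\theta)$ onto $V_1$. This coloring is proper. It has at most $CT^{D/2}$ colors, since $\Xi(\Theta')$ is bounded and the pieces do not depend on $T$.
\end{proof}

\begin{lemma}\label{lem:semilow}
For every constant profile $\rho\ge1$, we have $N_T(\Theta,\rho)\ge T^{D/2}/(C\rho^C)$.
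\end{lemma}
\begin{proof}
Assume that $D\ge1$, and fix a finite partition of $\Theta$ into semialgebraic $C^1$ manifolds. For $0<2y\le\varepsilon<1$, call $(\varepsilon,y)$ \emph{admissible} if there are a manifold $\Sigma$ of the partition, a point $\theta_0\in\Sigma$, and subspaces $V\subset U$ with $\dim V=D$, such that the set
\[
Y=\{\theta\in\Sigma:\ \theta-\theta_0\in U,\ |\theta-\theta_0|\le y\}
\]
has the following two properties:
\begin{enumerate}
\item[(a)] the projection of $Y-\theta_0$ onto $V$ contains the ball of radius $y/2$ about the origin of $V$;
\item[(b)] all $\theta,\theta'\in Y$ satisfy $\dcl\le\varepsilon d_K$ and $d_K\ge y|\theta-\theta'|$.
\end{enumerate}
Representing subspaces by their projectors, we see that the admissible pairs form a semialgebraic set.

We claim that every $\varepsilon$ has an admissible $y$. Take a $D$-dimensional semialgebraic $C^1$ submanifold in $\Theta$ with an $\varepsilon$-hidden tangent space. This property persists on an open subset of the submanifold, and a smaller open subset lies in a single $\Sigma$. So there are $\theta_0\in\Sigma$ and a $D$-dimensional subspace $V\subset T_{\theta_0}\Sigma$ that is $\varepsilon$-hidden at $\theta_0$. Let $U=V\oplus(T_{\theta_0}\Sigma)^\perp$. By transversality, $\Sigma\cap(\theta_0+U)$ is, near $\theta_0$, a $C^1$ graph over $\theta_0+V$ with tangent space $V$ at $\theta_0$. As $y\to0$, the normalized differences of points of $Y$ approach the unit sphere of $V$ uniformly. Since $K_\theta$ is continuously differentiable, (a) and (b) hold for small $y$.

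By semialgebraic choice, there are $p$ and $\varepsilon_1$ such that every $\varepsilon\le\varepsilon_1$ has an admissible $y\ge\varepsilon^p$. By Lemma~\ref{lem:sens}, we may assume that $d_K\le1$ whenever $\|\theta-\theta'\|\le\varepsilon_1$. Take $\varepsilon=\min\{\varepsilon_1,\rho^{-1/2}\}$ and $h=\sqrt{\rho/T}/y$. By (a) and a volume argument, $Y$ contains at least
\[
\Big(\frac y{2h}\Big)^D=\Big(\frac{y^2}2\Big)^D\Big(\frac T\rho\Big)^{D/2}\ge\frac{T^{D/2}}{C\rho^C}
\]
points at mutual distance at least $h$. For any two of them, (b) shows that $s=\rho/d_K^2$ lies in $[1,T]$ and that $\dcl^2\le d_K^2/\rho=1/s$. Moreover, $\|\theta-\theta'\|\le2y\le\rho^{-1/2}$. So the two are $(\rho,s)$-confusable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
For statement~1, send the color of Lemma~\ref{lem:semiup}, and run Algorithm~\ref{alg} on the color class with profile $\rho_0$ and $r=2$. The same lemma gives $N_T(\Theta,\rho_0)\le CT^{D/2}$, so statement~2 follows from Theorem~\ref{thm:main}(ii) with $r=\lceil\log T\rceil$. Statement~3 follows from Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:semilow}.
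\end{proof}

For affine prior knowledge and invertible $A$, the hidden dimension is the dimension of a kernel.

\begin{corollary}
In Theorem~\ref{thm:semi}, suppose that $\Theta$ is the closure of a relatively open subset of an affine space with direction space $\mathcal L$, and that $A$ is invertible for all $\theta\in\Theta$. Then
\[
D(\Theta)=\max_{\theta\in\Theta}\ \dim\{(\Delta_A\ \Delta_B)\in\mathcal L:\ \Delta_A+\Delta_BK_\theta=0\}.
\]
In particular, $D=mn$ if both matrices are unconstrained, $D=0$ if $B$ is known, and $D=n(m-\min_\Theta\operatorname{rank}B)$ if $A$ is known and $B$ is unconstrained.
\end{corollary}
\begin{proof}
The tangent spaces in the definition of $D$ lie in $\mathcal L$. Letting $\varepsilon\to0$ and using the compactness of $\Theta$ and of the Grassmannian gives the inequality ``$\le$''.

Conversely, let $V$ be the displayed kernel at a maximizing $\theta$. Applying Lemma~\ref{lem:sens} in a neighborhood of $\theta$, with $\phi$ and $\nu$ doubled, we obtain
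\begin{equation}\label{eq:der}
\dd K_\theta(\Delta)=-\Psi_\theta^{-1}\Delta_B^\top P_\theta F_\theta\qquad\text{whenever }\Delta[K_\theta]=0 .
\end{equation}
By~\eqref{eq:opt}, $A=(I+BR^{-1}B^\top P_\theta)F_\theta$, so $F_\theta$ is invertible. Hence $\dd K_\theta$ is injective on $V$. For each $\varepsilon$, the space $V$ is therefore $\varepsilon$-hidden at $\theta$, and also at a nearby relative interior point $\theta'$ of $\Theta$. A small open ball in $\theta'+V$ is the required submanifold. The last special case uses $K_\theta=-R^{-1}B^\top P_\theta F_\theta$, which has the same rank as $B$.
\end{proof}

\appendix
\section*{Appendix A.}
\setcounter{section}{1}\setcounter{theorem}{0}
The following estimates use standard arguments. We include proofs of the exact forms needed above.

\begin{lemma}\label{lem:regret}
Every scheme satisfies~\eqref{eq:regret}.
\end{lemma}
\begin{proof}
If either $\Reg_t(\theta)$ or $\E_\theta\ell_t(\theta)$ is finite, then $z_1,\dots,z_t$ have finite second moments, so we may assume that they do. Let $c_s$ be the expected stage cost, and let
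\[
y_s=\E[x_{s+1}^\top P_\theta x_{s+1}],\qquad e_s=\E[(u_s-K_\theta x_s)^\top\Psi_\theta(u_s-K_\theta x_s)].
\]
Since $w_s$ is independent of $z_s$, \eqref{eq:square} gives $c_s+y_s-J_\theta=y_{s-1}+e_s$, with $y_0=0$. Hence $\Reg_t(\theta)=\sum_{s\le t}e_s-y_t$, which proves the first inequality.

Let $\lambda=\alpha_0/(\nu\phi^2)$. Then $c_s\ge\lambda(y_s-J_\theta)$, and so $y_s\le(y_{s-1}+e_s)/(1+\lambda)+J_\theta$. Iterating, we get $y_t\le\frac1{1+\lambda}\sum_{s\le t}e_s+\frac{1+\lambda}\lambda\nu$. Therefore
\[
\Reg_t(\theta)\ge\frac{\lambda\alpha_0}{1+\lambda}\E_\theta\ell_t(\theta)-\frac{1+\lambda}\lambda\nu,
\]
which proves the second.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $\xi_1,\dots,\xi_L$ be adapted real random variables, each conditionally Gaussian given the past, with conditional variance at least $1$. Then $\PP(\sum_s\xi_s^2\le L/4)\le e^{-L/4}$.
\end{lemma}
\begin{proof}
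For any conditional mean, the conditional expectation of $e^{-\xi_s^2}$ is at most $3^{-1/2}\le e^{-1/2}$. Apply Markov's inequality to $\exp(-\sum_s\xi_s^2)$.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $y_s=Mv_s+w_s$ for $s=1,\dots,L$, where $L\le T$ and $M\in\real^{n\times d}$, and let $(\mathcal F_s)$ be a filtration. Suppose that $v_s$ is $\mathcal F_s$-measurable and, given $\mathcal F_{s-1}$, Gaussian with covariance at least $\lambda I$, where $0<\lambda\le1$. Suppose that $w_s$ is $\mathcal F_{s+1}$-measurable and has law $\mathcal N(0,I_n)$ given $\mathcal F_s$. Let $V=I+\sum_sv_sv_s^\top$, and let $\widetilde M$ be $(\sum_sy_sv_s^\top)V^{-1}$ rounded entrywise to a multiple of $T^{-2}$. There is $C$, depending only on $n$, $d$, $\lambda$ and a bound on $\|M\|$, such that $L\ge C\log T$ implies
\[
\PP\Big(\max_s\|v_s\|\le T\ \text{ and }\ \|\widetilde M-M\|^2>\frac{C\log T}L\Big)\le T^{-8}.
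\]
\end{lemma}
\begin{proof}
Take a net of the unit sphere with mesh $\sqrt\lambda/(4T)$ and at most $(1+8T/\sqrt\lambda)^d$ points. By Lemma~\ref{lem:ball}, with probability at least $1-T^{-9}$, every point $e$ of the net satisfies $\sum_s(e^\top v_s)^2\ge\lambda L/4$. If also $\max_s\|v_s\|\le T$, the triangle inequality gives $(\sum_s(e^\top v_s)^2)^{1/2}\ge\sqrt{\lambda L}/4$ for every unit vector $e$. In that case $V\succeq(\lambda L/16)I$ and $\det V\le(1+T^3)^d$.

The self-normalized inequality~\cite[Theorem~1]{APS11} states that, for each coordinate $i$ and each $p\in(0,1)$, with probability at least $1-p$,
\[
\Big\|V^{-1/2}\sum_sw_s(i)v_s\Big\|^2\le2\log\frac{\sqrt{\det V}}p .
\]
Take $p=T^{-9}/n$ and a union bound. Before rounding, the estimation error is $(\sum_sw_sv_s^\top-M)V^{-1}$, whose norm is then at most $C\sqrt{\log T/L}$. Rounding adds at most $CT^{-2}$.
\end{proof}

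\section*{Appendix B.}
We evaluate Theorem~\ref{thm:main} on two scalar classes, to show how differently hints can act. Let $n=m=1$. Fix a stabilizable $\theta^\circ$ with $A^\circ\ne0$, and let $K_0=K_{\theta^\circ}$, $e=(1\ \ 0)$ and $v=(-K_0\ \ 1)$. Then $e[K]=1$ and $v[K]=K-K_0$, and $\dd K_{\theta^\circ}(v)\ne0$ by~\eqref{eq:der}. Below, $y_0>0$ is small, $T$ is large, all profiles are constant, and $\asymp$ denotes equality up to constant factors.

\emph{One bit can remove almost all regret.} Let $\Theta$ be the union of the segments $\theta^\circ+ye$ and $\theta^\circ+y(e+v)$, $0\le y\le y_0$. Within one segment, $\dcl\asymp\|\theta-\theta'\|\ge d_K/C$. By~\eqref{eq:basic}, each segment is an independent set for a large constant $\rho$. So one bit, naming the segment, gives regret $\mathcal O(\log^2T)$.

The two points with a common value of $y$ have $d_K\asymp\|\theta-\theta'\|\asymp y$ and $\dcl\le Cy^2$. If $y$ is a small multiple of $T^{-1/4}$, they are $(\sqrt T/C,T)$-confusable. By Theorem~\ref{thm:main}(i), the regret without hints is at least $\sqrt T/(C\log^2T)$.

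\emph{A continuum of exchange rates.} Fix $1<q<2$ and let $\Theta=\{\theta^\circ+yv+y^qe:\ 0\le y\le y_0\}$. For parameters $y<y'$,
\[
d_K\asymp\|\theta-\theta'\|\asymp y'-y,\qquad\dcl\asymp(y')^{q-1}(y'-y).
\]
An edge of $G_T(\Theta,\rho)$ therefore requires $y'\le C\rho^{-1/(2q-2)}$ and $y'-y\ge\sqrt{\rho/T}/C$. With other constants these conditions are also sufficient, as one sees by taking $s=\rho/d_K^2$. Hence
\[
C^{-1}\sqrt T\,\rho^{-q/(2q-2)}\le N_T(\Theta,\rho)\le1+C\sqrt T\,\rho^{-q/(2q-2)}.
\]
By Theorem~\ref{thm:main}, the infimum of the values $\rho\ge1$ for which $b$ bits give $\Reg_T\le\rho$ equals $1+(4^{-b}T)^{1-1/q}$, up to factors polylogarithmic in $T$.

\end{document}
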